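\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}
\usepackage{cite}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Ladv}{L_{\mathrm{adv}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Discrimination via Repetition:\\ A Short Proof of the Limit Theorem for the Adversarial Domain Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Deng, Ding, Dwork, Hong, Parmigiani, Patil and Sur, which identifies the limit of an adversarial loss for domain generalization as the number of training domains grows. Their proof rests on a geometric construction over ever finer grids. We give a half-page proof. One formula defines an infinite list of affine scores, the discriminator for $k$ domains uses the first $k$ of them, and its loss tends to the optimal value by dominated convergence. The argument needs no grid, net, truncation or approximation of sets. Small changes to the formula remove the continuity assumption from the theorem and give a bound for finite $k$.
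\end{abstract}

\section{Introduction}\label{sec:introduction}

A clinical predictor trained at several hospitals may rely on features that merely identify the hospital, and then fail at a new one. One remedy is to train an encoder against a discriminator that tries to tell where each encoded record came from. The success of the discriminator is charged to the encoder as a penalty. What does this penalty measure when many hospitals, or \emph{domains}, take part?

Deng et al.~\cite{rvr} answered this question for $k$ domains drawn independently from a finite collection. The discriminator ends in an affine layer with one output per draw, so the region of feature space in which a given output wins is convex. Their Theorem~3.1 shows that the penalty nevertheless converges to the best score attainable with an \emph{arbitrary} partition of the feature space. This limit defines the population loss in their generalization and consistency results.

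\paragraph{Approach.} Every domain in the collection is drawn infinitely often, so its copies can be indexed by the rational points of the feature space. Given a feature vector, our discriminator picks the copy that minimizes the sum of two terms. The first is the squared distance to the copy's rational point. The second is the amount by which the copy's density falls short of the largest density at that point. An affine layer can carry out this rule. As $k$ grows the minimum tends to zero, so both terms do, and the theorem follows.

\paragraph{Contributions.} We prove the limit theorem of \cite{rvr} in full (Theorem~\ref{thm:limit}). The whole proof is in Section~\ref{sec:proof-limit}, and its only analytic tools are the density of the rationals and dominated convergence. Section~\ref{sec:extensions} records two by-products, neither of which is needed for that proof: the theorem holds for arbitrary distributions, and the same formula bounds the error at finite $k$.

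\paragraph{Related Work.} The loss in \cite{rvr} descends from adversarial methods for domain adaptation and fair representation \cite{ganin,madras}. For a fixed number of domains and other losses, \cite{chen} computes the optimal unrestricted discriminator. The later works \cite{dhs,dgh} study how many domains and samples are needed to generalize.

The only earlier proof of the limit theorem known to us is that of \cite{rvr}. It covers the feature space with a grid that is refined as $k$ grows, assigns each cell to a domain of largest density, and constructs a last layer that realizes the assignment. (We rely here on the outline in Section~3.1 of that paper; we have not seen its supplement.)

Our ingredients are classical. A minimum-distance classifier has affine scores \cite{duda}, and adding constants to the squared distances gives a power diagram \cite{aurenhammer}. Minimizing a function plus a squared distance is the operation behind the Moreau envelope \cite{moreau}. The closest argument to ours is Cover and Hart's analysis of the nearest neighbor rule \cite{cover}, from which we take the following pattern: the selected point approaches the query, continuity gives a pointwise limit, and dominated convergence integrates it.

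Other results on prototypes could also be adapted to this problem. Majority votes over Voronoi cells attain the Bayes risk \cite{hanneke,gyorfi}, by proofs that pass through approximation by Lipschitz functions. Maxima of affine functions are used to realize grids in \cite{liu}. One could also shrink the optimal regions to disjoint compact sets and classify by a net finer than the gap between them, in the manner of \cite{gottlieb}. That route needs regularity of measures, compactness, two small parameters and a treatment of surplus outputs. Putting the density shortfall into the bias, and using a single infinite list of scores, lets us prove Theorem~\ref{thm:limit} without any of these steps.

\section{Formal setup}\label{sec:setup}

We work in the model of \cite{rvr}. Let $\mu$ be a probability distribution whose support is a finite set $\sD=\{\cD^*_1,\dots,\cD^*_N\}$ of distributions on $\cX\times\cY$, where $\cX\subseteq\bR^d$. Thus $\mu(\cD_i^*)>0$ for every $i$. A superscript $\cX$ denotes the marginal on $\cX$. The seen domains $\cD_1,\cD_2,\dots$ are independent draws from $\mu$. We call $j$ the \emph{ID} of $\cD_j$, and define its \emph{type} $t(j)$ by $\cD_j=\cD^*_{t(j)}$. All maps are measurable, partitions consist of Borel sets (possibly empty), and $\|\cdot\|$ is the Euclidean norm.

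\paragraph{Algorithm.} An encoder $\phi:\bR^d\to\bR^s$ is chosen from a class $\Phi$. It is trained against the class $\Psi_k$ of all discriminators
\[
\psi_k(\cdot)=W\zeta(\cdot)+B,\qquad W=(w_1,\dots,w_k)^\top\in\bR^{k\times p},\quad B=(b_1,\dots,b_k)^\top\in\bR^k,
\]
with $\zeta:\bR^s\to\bR^p$ in a class $\Upsilon$. The discriminator's guess is $\pi_k\circ\psi_k$, where $\pi_k$ returns the index of a largest coordinate and breaks ties uniformly at random. The label predictor of \cite{rvr} plays no part in the limit theorem.

\paragraph{Loss function.} The adversarial loss and its optimal value are
\[
\Ladv(\cD_{1:k},\phi,\psi_k)=\sum_{j=1}^k\bP_{x\sim\cD_j^{\cX}}\big(\pi_k\circ\psi_k(\phi(x))=j\big),\qquad
V_k(\phi)=\sup_{\psi_k\in\Psi_k}\Ladv(\cD_{1:k},\phi,\psi_k).
\]
We compare $V_k(\phi)$ with
\[
V(\phi)=\sup_{\zeta\in\Upsilon}\ \sup_{A_1,\dots,A_N}\ \sum_{i=1}^N\bP_{x\sim\cD_i^{*\cX}}\big(\zeta(\phi(x))\in A_i\big),
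\]
where $A_1,\dots,A_N$ ranges over partitions of $\bR^p$.

\begin{remark}
In \cite{rvr} the supremum defining $V_k(\phi)$ is assumed to be attained and is written as a maximum. We do not need it to be attained.
\end{remark}

\section{Theoretical Results}

\subsection{Limit of the adversarial loss}\label{sec:limit}

Let $P_i^{\zeta,\phi}$ be the law of $\zeta(\phi(x))$ for $x\sim\cD_i^{*\cX}$. We drop the superscripts when $\zeta$ and $\phi$ are fixed.

\begin{assumption}[Continuity]\label{assumption:cont}
For all $i$, $\zeta\in\Upsilon$ and $\phi\in\Phi$, the law $P_i^{\zeta,\phi}$ has a Lebesgue density $\rho_i^{\zeta,\phi}:\bR^p\to[0,\infty)$ that is continuous almost everywhere.
\end{assumption}

This is one clause of Assumption~3.1 of \cite{rvr}. Its other clauses, on the continuity of $\zeta$ and $\phi$ and on the volume of supports, will not be used.

\begin{theorem}[{\cite[Theorem 3.1]{rvr}}]\label{thm:limit}
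Under Assumption~\ref{assumption:cont}, almost surely, for every $\phi\in\Phi$,
\[
\lim_{k\to\infty}V_k(\phi)=V(\phi).
\]
\end{theorem}

To see the idea, fix $\zeta$ and $\phi$, and put
\begin{equation}\label{eq:regret}
\rho=\max_{1\leq i\leq N}\rho_i,\qquad r_i=\rho-\rho_i .
\end{equation}
We call $r_i(z)$ the \emph{regret} of guessing type $i$ at $z$. The best partition scores $\int\rho$, and a discriminator scores $\int\rho$ minus the integral of its regret. To make the regret small, give each ID $j$ an \emph{anchor} $c_j\in\bQ^p$, so that the anchors of each type run through all of $\bQ^p$, and take
\begin{equation}\label{eq:rows}
w_j=2c_j,\qquad b_j=-\|c_j\|^2-r_{t(j)}(c_j).
\end{equation}
These weights do not depend on $k$. For large $k$, an ID that wins at $z$ has its anchor near $z$ and has small regret at its anchor. By continuity it has small regret at $z$. The full proof is in Section~\ref{sec:proof-limit}, Supplementary.

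\begin{remark}
Randomness is used only to ensure that every type occurs infinitely often. The conclusion holds for any sequence of domains with this property.
\end{remark}

\subsection{Extensions}\label{sec:extensions}

\paragraph{Arbitrary distributions.} Assumption~\ref{assumption:cont} can fail for ordinary networks. If a final ReLU unit of $\zeta$ is inactive with positive probability, the features put mass on a hyperplane and have no density. Replacing the regret in \eqref{eq:rows} by the distance to a closed set covers such cases.

\begin{theorem}\label{thm:general}
The conclusion of Theorem~\ref{thm:limit} holds without Assumption~\ref{assumption:cont}.
\end{theorem}

\paragraph{Non-asymptotic bounds.} In \cite{rvr} the grid also appears in an estimate for finite $k$. To obtain an estimate of that kind, it suffices to put the anchors at the centers of the cells. Divide $[-R,R]^p$ into $n^p$ congruent closed cubes. Given $\zeta$ and $\phi$, let $T_i$ be the set of $z$ for which $i$ is the first index with $r_i(z)=0$. Call a cube \emph{mixed} if it is not contained in a single $T_i$.

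\begin{theorem}\label{thm:finite}
Under Assumption~\ref{assumption:cont}, fix $\phi\in\Phi$. Suppose that for every $\zeta\in\Upsilon$ we have $\rho\leq B_\rho$ and $\sum_iP_i(\bR^p\setminus[-R,R]^p)\leq\varepsilon$, and at most $M$ cubes are mixed. If every type occurs at least $n^p$ times among $\cD_1,\dots,\cD_k$, then
\[
0\leq V(\phi)-V_k(\phi)\leq\varepsilon+B_\rho M(2R/n)^p .
\]
\end{theorem}

The two terms play the roles of the tail and boundary terms in \cite[Theorem 3.2]{rvr}. That theorem also bounds sampling errors, which we do not revisit.

\section{Discussion}

The proof explains the role of repeated domains. A second copy of a domain tells the discriminator nothing new about the distributions, but it supplies one more affine score, and countably many scores per type are enough to drive the regret to zero. The weights \eqref{eq:rows} use the true densities, so the argument concerns the optimal discriminator. It does not address how closely a discriminator trained by gradient methods approaches that optimum.

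\appendix
\section{Supplementary: Proofs}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{sec:proof-limit}

Each type has positive probability, so almost surely each occurs infinitely often. Fix such a sequence of domains. Since $\bQ^p$ is countable, we can choose anchors $c_1,c_2,\dots$ with $\{c_j:t(j)=i\}=\bQ^p$ for every $i$. Fix $\phi\in\Phi$.

\paragraph{Upper bound.} For $\zeta\in\Upsilon$, let $\rho=\max_i\rho_i$ and $r_i=\rho-\rho_i$, so that $0\leq r_i\leq\rho$ and $\int\rho\leq N$. Every partition satisfies $\sum_i\int_{A_i}\rho_i\leq\int\rho$, with equality when each $z$ is assigned to the first $i$ with $r_i(z)=0$. Hence $V(\phi)=\sup_\zeta\int\rho$.

For a discriminator $\psi_k=W\zeta+B$, let $q_{k,j}(z)$ be the probability that $\pi_k(Wz+B)=j$. Since $\sum_jq_{k,j}=1$,
\begin{equation}\label{eq:identity}
\Ladv(\cD_{1:k},\phi,\psi_k)=\sum_{j=1}^k\int q_{k,j}\,\rho_{t(j)}=\int\rho-\int\bar r_k,
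\qquad\text{where }\ \bar r_k=\sum_{j=1}^kq_{k,j}\,r_{t(j)} .
\end{equation}
Here $0\leq\bar r_k\leq\rho$. In particular $V_k(\phi)\leq V(\phi)$ for every $k$.

\paragraph{Lower bound.} Fix $\zeta$, and let $\psi_k$ have the weights \eqref{eq:rows}. Then
\[
w_j^\top z+b_j=\|z\|^2-e_j(z),\qquad\text{where }\ e_j(z)=\|z-c_j\|^2+r_{t(j)}(c_j),
\]
so the guess at $z$ minimizes $e_j(z)$ over $j\leq k$. At each $c\in\bQ^p$ some type has zero regret, and some ID $j$ of that type has anchor $c$. For this ID, $e_j(z)=\|z-c\|^2$. As $\bQ^p$ is dense, $\min_{j\leq k}e_j(z)\to0$ as $k\to\infty$.

Let $z$ be a point at which $r_1,\dots,r_N$ are all continuous; almost every point is such. Among the minimizers of $e_j(z)$ over $j\leq k$, let $j_k$ be one with the largest $r_{t(j)}(z)$. Both terms of $e_{j_k}(z)$ are nonnegative, so $c_{j_k}\to z$ and $r_{t(j_k)}(c_{j_k})\to0$. Therefore
\begin{equation}\label{eq:pointwise}
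\bar r_k(z)\leq r_{t(j_k)}(z)\leq r_{t(j_k)}(c_{j_k})+\max_{1\leq i\leq N}\big|r_i(z)-r_i(c_{j_k})\big|\longrightarrow0 .
\end{equation}
Since $0\leq\bar r_k\leq\rho$, dominated convergence gives $\int\bar r_k\to0$. By \eqref{eq:identity}, $\liminf_kV_k(\phi)\geq\int\rho$. Taking the supremum over $\zeta$ gives $\liminf_kV_k(\phi)\geq V(\phi)$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Keep the sequence of domains and the anchors of Section~\ref{sec:proof-limit}, and fix $\phi$. The proof of $V_k(\phi)\leq V(\phi)$ is unchanged if, for each $\zeta$, densities and integrals are taken with respect to $P_1+\dots+P_N$.

For the lower bound, fix $\zeta$, a partition $A_1,\dots,A_N$, and closed sets $F_i\subseteq A_i$. Let $g_i(z)=\min\{1,\operatorname{dist}(z,F_i)\}$, with $g_i\equiv1$ if $F_i$ is empty. This function is continuous and vanishes exactly on $F_i$. Use the weights \eqref{eq:rows} with $g_i$ in place of $r_i$.

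Let $z\in F_i$. Over the IDs of type $i$, the cost $e_j(z)$ takes all the values $\|z-c\|^2+g_i(c)$ with $c\in\bQ^p$, and these have infimum $0$. So again $\min_{j\leq k}e_j(z)\to0$, and the argument for \eqref{eq:pointwise} gives $\sum_jq_{k,j}(z)\,g_{t(j)}(z)\to0$. Since $g_\ell(z)>0$ for every $\ell\neq i$, the probability of guessing an ID of type $i$ at $z$ tends to $1$. By bounded convergence,
\[
V_k(\phi)\geq\sum_{i=1}^N\int_{F_i}\ \sum_{j\leq k:\,t(j)=i}q_{k,j}\ dP_i\longrightarrow\sum_{i=1}^NP_i(F_i).
\]
For a Borel probability measure $P$ on a metric space and a Borel set $A$, $P(A)$ is the supremum of $P(F)$ over closed $F\subseteq A$ \cite[Theorem 1.1]{billingsley}. Taking suprema over the $F_i$, the partition and $\zeta$ therefore gives $\liminf_kV_k(\phi)\geq V(\phi)$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Identity \eqref{eq:identity} and the bound $V_k(\phi)\leq V(\phi)$ hold for any $\cD_1,\dots,\cD_k$. Fix $\zeta$. Choose $c_1,\dots,c_k$ among the centers of the cubes so that every type has an ID at every center. Use the weights \eqref{eq:rows} with the indicator of $\bR^p\setminus T_i$ in place of $r_i$.

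Let $z$ be interior to a cube with center $c$. Then $c$ is the unique center nearest to $z$, and some ID anchored at $c$ has indicator $0$. Hence every ID $j$ that wins at $z$ has $c_j=c\in T_{t(j)}$. If the cube is not mixed, then $z\in T_{t(j)}$ too, so the function $\bar r_k$ of \eqref{eq:identity} vanishes at $z$.

Elsewhere we use $\bar r_k\leq\rho$. The faces of the cubes have measure zero, the mixed cubes contribute at most $B_\rho M(2R/n)^p$ to $\int\bar r_k$, and the complement of $[-R,R]^p$ contributes at most $\varepsilon$. By \eqref{eq:identity},
\[
V_k(\phi)\geq\int\rho-\varepsilon-B_\rho M(2R/n)^p .
\]
Taking the supremum over $\zeta$ finishes the proof. \qed

\end{document}
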